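# Exact and Count-Free Max-Min Instance Selection for Active Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active knowledge distillation (KD) sends only $b$ of $n$ instances to an expensive teacher. Du et al. (2025) select them through a max-min game in which an adversary makes each teacher prediction effective, similar or incorrect, subject to known counts. Their main theorem leaves two problems. 1) Its policy is not optimal: the worst-case gain can be negative in a game of positive value. 2) It covers a single draw with three effects, and it needs the counts in advance. We first solve their game exactly, for arbitrary gains, in $O(n\log n)$ time. We then allow any number $m$ of effects and any budget $b$, and remove the need for counts. For gains in $[0,1]$, a policy that sees only the effects of its own queries comes within $6\sqrt{mb\ln(e^2n/b)}$ of the game value, for all counts at once. No sequential policy, even one that knows the counts, can guarantee more than the value plus $\frac12\sqrt{mb\ln(e^2n/m)}$. Both terms are optimal up to their logarithmic factors.

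## Introduction

A large language model (LLM) can be a strong teacher for a small session-based recommender, but each of its predictions is costly. Some predictions also repeat what the student already knows, and others are wrong. Baykal et al. (2023) treated the choice of queries as a game against an adversary who places a known number of teacher mistakes. Du et al. (2025) added a third effect for redundant predictions, and their Theorem 3 states a closed-form solution of the resulting game.

Two difficulties remain. Firstly, *that closed form does not solve the game.* Proposition 1 below gives a counterexample with the gains used in their implementation. Secondly, *the counts are rarely available.* Du et al. set them by grid search. Baykal et al. estimate their single count from a uniform pilot sample, but a pilot can miss a rare effect that occupies the most valuable instances (Proposition 2).

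For the first difficulty, we put a price on the similar effect and show that one of $n+1$ explicit prices gives an equilibrium. For the second, we learn one price per effect while spending the budget. The key observation is that an importance weight can be clipped at the reciprocal of the current price. The clipped weight has small variance and still accounts for the loss actually incurred, so the counts never have to be estimated accurately.

**Contribution.** Theorem 1 replaces the main theorem of Du et al. with the exact solution of their game. Theorem 4 extends the guarantee to all $m$ and $b$, to unknown counts, and to a comparison with every sequential policy, at an additive cost of $\tilde O(\sqrt{mb})$. Theorem 5 shows that a cost of order $\sqrt{mb}$ is necessary. We know of no earlier guarantee of this order for unknown counts, even with two effects.

## Related Work

**Max-min selection for distillation.** Baykal et al. (2023) solve the single-draw game with two effects by exhibiting matching strategies for the two players. Du et al. (2025) follow this plan for three effects, and so does our Theorem 1. Additive security games (Emadi and Bhattacharya 2020) allow several selections, but have two outcomes per target and known resources.

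**Online learning of prices.** Learning dual prices is standard in online allocation (Agrawal and Devanur 2015; Balseiro, Lu, and Mirrokni 2023). There the capacities are known and each request is seen before the decision. Here the priced capacities belong to the adversary and are unknown, and an effect is seen only after a query. Our policy borrows three tools: the Tsallis regularizer (Audibert and Bubeck 2009), its tuning by the logarithm of a ratio (Kale 2014), and downward-biased importance weights (Ionides 2008; Kocák et al. 2014). Our upper bound uses a permanent inequality to bound the probability that a sum equals its mean, in the spirit of Gurvits and Leake (2021).

## The Proposed Method

**Problem Definition.** There are $n$ instances, $m$ effects with $2\le m\le n$, and an integer budget $1\le b\le n$. Querying instance $s$ yields a known gain $g_s^t$ if its effect is $t$. A *combination* is a map $c:[n]\to[m]$. The set $\Delta(k)$ consists of the combinations that use each effect $t$ exactly $k^t$ times.

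A *one-shot policy* draws a set of $b$ instances. Only its inclusion probabilities matter, and these range over $P_b=\{p\in[0,1]^n:\sum_sp_s=b\}$ (Madow 1949). The value of the game is

$$V_b(k)=\max_{p\in P_b}\ \min_{c\in\Delta(k)}z(p,c),\qquad z(p,c)=\sum_sp_s\,g_s^{c(s)}.\tag{1}$$

A *fractional combination* is a matrix $(x_s^t)\ge0$ with row sums $1$ and column sums $k^t$. By integrality of the transportation polytope, these matrices form the convex hull of $\Delta(k)$. The minimax theorem therefore gives

$$V_b(k)=\min_x\ \max_{p\in P_b}\ \sum_sp_s\sum_tx_s^tg_s^t.\tag{2}$$

A *sequential policy* $\sigma$ queries $b$ distinct instances one at a time, possibly at random, and sees $c(s)$ after querying $s$. In recommendation, this means comparing the returned ranking with the logged item and with the student's ranking. The combination is fixed beforehand. We write $Z(\sigma,c)$ for the expected total gain and set

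$$A_b(k)=\max_\sigma\min_{c\in\Delta(k)}Z(\sigma,c)\ \ge\ V_b(k).$$

**Model Overview.** We first solve the game of Du et al., which is (1) with $m=3$ and $b=1$. For the general game, we then construct a policy that gives a lower bound and a random combination that gives an upper bound. Complete proofs are in the Appendix.

### Solve the three-effect game exactly

Here the gains are arbitrary reals with $g_s^{\rm in}<g_s^{\rm si}<g_s^{\rm ef}$. We keep the sign inside the gain, so our $g_s^{\rm in}$ is $-g_s^{\rm in}$ in the notation of Du et al. Put

$$r_s=\frac{g_s^{\rm si}-g_s^{\rm in}}{g_s^{\rm ef}-g_s^{\rm in}},\qquad v_0=\max_sg_s^{\rm in},\qquad\Theta=\{r_1,\dots,r_n,1\}.$$

For a price $\theta\in[0,1]$, define $\varphi_s(v,\theta)$ for $v\ge g_s^{\rm in}$ as follows. It equals $1$ for $v\ge g_s^{\rm ef}$. Below that, it linearly interpolates the nodes $(g_s^{\rm in},0)$ and $(g_s^{\rm ef},1)$, with the extra node $(g_s^{\rm si},\theta)$ when $\theta>r_s$. Let

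$$F(v,\theta)=\sum_s\varphi_s(v,\theta)-k^{\rm ef}-\theta k^{\rm si},\qquad\Gamma(\theta)=\min\{v\ge v_0:F(v,\theta)\ge0\}.$$

The minimum exists because $F$ is continuous and is nonnegative at $v=\max_sg_s^{\rm ef}$.

**Definition 1 (Probability $p^*$).** Let $\theta^*$ maximize $\Gamma$ over $\Theta$, and let $\Gamma^*=\Gamma(\theta^*)$. If $\Gamma^*=v_0$, then $p^*$ is the point mass on an instance with $g_s^{\rm in}=v_0$. Otherwise $p_s^*=w_s/\sum_jw_j$, where

$$w_s=\begin{cases}
0,&\text{if }\Gamma^*>g_s^{\rm ef},\\
1/(g_s^{\rm ef}-g_s^{\rm in}),&\text{if }\theta^*\le r_s\text{ and }\Gamma^*\le g_s^{\rm ef},\\
\theta^*/(g_s^{\rm si}-g_s^{\rm in}),&\text{if }\theta^*>r_s\text{ and }\Gamma^*\le g_s^{\rm si},\\
(1-\theta^*)/(g_s^{\rm ef}-g_s^{\rm si}),&\text{if }\theta^*>r_s\text{ and }g_s^{\rm si}<\Gamma^*\le g_s^{\rm ef}.
\end{cases}$$

**Theorem 1.** *For all such gains and all counts, $V_1(k)=\Gamma^*$ and $p^*$ is optimal. Both can be computed with $O(n\log n)$ arithmetic operations and comparisons. If $b\max_sp_s^*\le1$, then $bp^*$ is optimal for budget $b$ and $V_b(k)=b\Gamma^*$.*

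*Proof sketch.* The weight $w_s$ is a supergradient of the concave function $\varphi_s(\cdot,\theta^*)$ at $\Gamma^*$, and summing the tangent inequalities gives the lower bound. Conversely, $F(\Gamma^*,\theta)\ge0$ extends from $\Theta$ to all of $[0,1]$. This yields a fractional combination that holds every instance to mean gain at most $\Gamma^*$. ∎

When $k^{\rm si}=0$ we may take $\theta^*=\min_sr_s$, which recovers the weights of Baykal et al.

### Select instances without knowing the counts

From now on $m$ and $b$ are arbitrary and $g_s^t\in[0,1]$, with no order among the effects. For gains in an interval of length $W$, all error terms are multiplied by $W$.

For a probability $q\in[0,1]$ and prices $y\in[0,1]^m$, define

$$u_s(q,y)=\max\Big\{0,\ \max_t\big[q(1-g_s^t)-y_t\big]\Big\}.$$

This function is jointly convex, and is $1$-Lipschitz in $q$ and in the sup norm of $y$. Standard duality expresses the game through it.

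**Lemma 1.** *We have*

$$b-V_b(k)=\min_{p\in P_b,\ y\in[0,1]^m}\Big[\sum_su_s(p_s,y)+\sum_tk^ty_t\Big],\tag{3}$$

*and the $p$-part of any minimizer is optimal in (1).*

The counts enter (3) only through the linear term, which our policy replaces by observations. Set

$$\Lambda=\ln(e^2n/b),\qquad\alpha=1/\Lambda\le\tfrac12,\qquad\eta=\sqrt{m\Lambda/(eb)}.$$

Let $D$ be the Bregman divergence of $-\sum_ty_t^\alpha/(\alpha\eta)$, that is,

$$D(y,y')=\frac1\eta\sum_t\Big[\frac{(y'_t)^\alpha-y_t^\alpha}{\alpha}+(y'_t)^{\alpha-1}(y_t-y'_t)\Big].$$

**Definition 2 (Policy $\sigma^*$).** Start with the pool $R_1=[n]$, the budget $B_1=b$, the prices $y_0=(1,\dots,1)$, and $\kappa_0=0\in\mathbb R^m$. For $i=1,\dots,n$, write $n_i=|R_i|=n-i+1$ and do the following.

1. Choose $(p_i,y_i)$ to minimize
$$\frac1{n_i}\sum_{s\in R_i}u_s(p_s,y)+\langle\kappa_{i-1},y\rangle+D(y,y_{i-1})$$
over $y\in[0,1]^m$ and $p\in[0,1]^{R_i}$ with $\sum_sp_s=B_i$.
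2. Draw $s$ uniformly from $R_i$, set $R_{i+1}=R_i\setminus\{s\}$, and query $s$ with probability $p_{i,s}$.
3. If $s$ is queried and has effect $t$, set $B_{i+1}=B_i-1$ and
$$\kappa_i=\frac{\mathbf e_t}{\max(p_{i,s},\,y_{i,t})},$$
where $\mathbf e_t$ is the $t$-th unit vector. Otherwise set $B_{i+1}=B_i$ and $\kappa_i=0$.

Step 1 is a convex program with at most $n+m$ variables. No step uses $k$.

**Theorem 2.** *The policy $\sigma^*$ queries exactly $b$ distinct instances. For every $k$ and every $c\in\Delta(k)$,*

$$Z(\sigma^*,c)\ge V_b(k)-6\sqrt{mb\ln(e^2n/b)}.$$

*Proof sketch.* At the current prices, $\kappa_i$ covers in expectation the loss not covered by $u_s$. At any fixed prices, clipping can only lower the cost. The shortfall is therefore bounded by the regret of mirror descent against a minimizer of (3), plus $4\sqrt b$ for sampling without replacement. ∎

### Bound the gain of every sequential policy

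A sequential policy that knows $k$ can use early answers to predict later ones. We limit this advantage with a combination that is close to independent.

**Definition 3 (Combination $\hat c$).** Let $\hat x$ attain the minimum in (2). Draw the effect of each instance $s$ independently from the row $\hat x_s$. The law of $\hat c$ is this product law conditioned on the counts being exactly $k$.

**Theorem 3.** *The combination $\hat c$ is well defined, and every sequential policy $\sigma$ satisfies*

$$\mathbb E\,Z(\sigma,\hat c)\le V_b(k)+\tfrac12\sqrt{mb\ln(e^2n/m)}.$$

*Proof sketch.* Before conditioning, the gain is at most $V_b(k)$ plus a martingale with $b$ bounded steps. A permanent inequality shows that the conditioning event has probability at least $(e^2n/m)^{-m/2}$. This limits how far conditioning can shift the mean of the martingale. ∎

Theorems 2 and 3 together give the main result.

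**Theorem 4.** *For all gains in $[0,1]$ and all budgets, the policy $\sigma^*$ satisfies, for every count vector $k$,*

$$\begin{aligned}V_b(k)-6\sqrt{mb\ln(e^2n/b)}&\le\min_{c\in\Delta(k)}Z(\sigma^*,c)\\&\le A_b(k)\le V_b(k)+\tfrac12\sqrt{mb\ln(e^2n/m)}.\end{aligned}$$

Thus, once $b\gg m\log n$, knowing the counts improves the best guarantee per query by only a vanishing amount.

## Analysis

We answer three questions by proof. **RQ1**: Is the earlier three-effect policy optimal? **RQ2**: Could a uniform pilot sample replace $\sigma^*$? **RQ3**: Are the error terms in Theorem 4 necessary?

### Comparison with the Earlier Policy (RQ1)

Du et al. sort the instances by decreasing $g_s^{\rm ef}$. Their policy gives weight $1/(g_s^{\rm si}-g_s^{\rm in})$ to the first $k^{\rm si}+k^{\rm in}$ instances and weight $1/(g_s^{\rm ef}-g_s^{\rm in})$ to the rest. It then truncates at a cutoff $k^*$ and normalizes. Their implementation uses gains of the form $(g_s^{\rm ef},g_s^{\rm si},g_s^{\rm in})=(a_s,a_s/2,-a_s/2)$.

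**Proposition 1.** *Take these gains with any $a_1>\dots>a_7>0$, and let $(k^{\rm ef},k^{\rm si},k^{\rm in})=(2,1,4)$. Then $V_1(k)>0$, but the policy of Du et al. has negative worst-case gain for every cutoff.*

*Proof.* Let $H=\sum_s1/a_s$. The policy $p_s=1/(Ha_s)$ gains $(2+\frac12-2)/H>0$ against every combination.

The earlier weights are $1/a_s$ for $s\le5$ and $2/(3a_s)$ for $s=6,7$. Make instances 1–4 incorrect, instance 5 similar, and instances 6 and 7 effective. For cutoffs $1,\dots,7$, the gains before normalization are

$$-\tfrac12,\ -1,\ -\tfrac32,\ -2,\ -\tfrac32,\ -\tfrac56,\ -\tfrac16.\qquad∎$$

Hence their Theorem 3 fails, and no other choice of $k^*$ repairs it. One gap in its proof is that the entries of the adversary's combination are never shown to lie in $[0,1]$. The proposition does not bear on their empirical findings.

### Comparison with a Pilot Sample (RQ2)

**Proposition 2.** *Let $m=2$ and $n=2b^2$. There are gains in $[0,1]$ for which the following holds. Any policy that is not given $k$, queries a uniform pilot sample, and then spends its remaining budget in one batch falls short of $V_b(k)$ by at least $b/8$ on some combination.*

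*Proof.* Let $b$ special instances gain $0$ under effect 1 and $1$ under effect 2. All other instances have effect 2, and gain $\frac12$ under either effect. If all special instances have effect 2, the value is $b$. If they all have effect 1, it is $b/2$. In neither case can the realized gain exceed the value.

With probability at least $1-b^2/n=\frac12$, the pilot misses the special instances, so the two cases look the same. A batch containing $j$ special instances then falls short by $(b-j)/2$ in the first case and by $j/2$ in the second. The two expected shortfalls therefore sum to at least $b/4$. ∎

On the same pool, $\sigma^*$ falls short by $O(\sqrt{b\log b})$.

### Tightness (RQ3)

**Theorem 5.** *Let $2(m-1)\le b\le n/2$. There are gains in $[0,1]$ with both of the following properties.*

*(a) For every sequential policy $\sigma$ that is not given the counts, some $k$ and $c\in\Delta(k)$ satisfy $Z(\sigma,c)\le V_b(k)-\frac1{10}\sqrt{(m-1)b}$.*

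*(b) Some $k$ satisfies $A_b(k)\ge V_b(k)+\frac1{19}\sqrt{(m-1)b}$.*

In this range, when the budget is a fixed fraction of the pool, the optimal worst-case shortfall from $V_b(k)$ without counts is therefore $\Theta(\sqrt{mb})$.

## Conclusion

We solved the three-effect selection game exactly. We also showed that the value of the general game can be attained without the counts, and cannot be exceeded by adaptivity, up to nearly optimal additive terms. The count-free policy requires the effect of each query to be observable. Its error scales with the range of the gains, so Theorem 1 is the more informative result when the gains span many orders of magnitude. We report no experiments, and we leave open whether the logarithmic factors in Theorem 4 can be removed.

## References

- Agrawal, S.; and Devanur, N. R. 2015. Fast algorithms for online stochastic convex programming. *SODA*.
- Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
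- Balseiro, S.; Lu, H.; and Mirrokni, V. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71.
- Baykal, C.; Trinh, K.; Iliopoulos, F.; Menghani, G.; and Vee, E. 2023. Robust active distillation. *ICLR*. arXiv:2210.01213.
- Du, Y.; Sun, Z.; Wang, Z.; Chua, H.; Zhang, J.; and Ong, Y.-S. 2025. Active large language model-based knowledge distillation for session-based recommendation. arXiv:2502.15685.
- Egorychev, G. P. 1981. The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42.
- Emadi, H.; and Bhattacharya, S. 2020. On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478.
- Falikman, D. I. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29.
- Gurvits, L.; and Leake, J. 2021. Capacity lower bounds via productization. *STOC*.
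- Ionides, E. L. 2008. Truncated importance sampling. *Journal of Computational and Graphical Statistics* 17.
- Kale, S. 2014. Multiarmed bandits with limited expert advice. *COLT*.
- Kocák, T.; Neu, G.; Valko, M.; and Munos, R. 2014. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*.
- Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.

## Appendix: Detailed Proofs

### Proof of Theorem 1

Write $(\lambda^{\rm in},\lambda^{\rm si},\lambda^{\rm ef})=(0,\theta,1)$. We use three properties of $\varphi_s$.

(i) The function $\varphi_s(\cdot,\theta)$ is concave and nondecreasing, and $\varphi_s(g_s^t,\theta)\ge\lambda^t$ for each $t$. Indeed, the chord between the outer nodes has height $r_s$ at $g_s^{\rm si}$, so the middle node is used exactly when it lies above that chord.

(ii) For each $v\ge g_s^{\rm in}$, some distribution $x_s$ on effects has mean gain at most $v$ and satisfies $x_s^{\rm ef}+\theta x_s^{\rm si}=\varphi_s(v,\theta)$. To obtain it, mix the two nodes adjacent to $v$, or put all mass on the effective node if $v\ge g_s^{\rm ef}$.

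(iii) We have $\varphi_s(v,\theta)=\varphi_s(v,0)+\tau_s(v)(\theta-r_s)_+$. Here $\tau_s$ is the tent function supported on $[g_s^{\rm in},g_s^{\rm ef}]$ with peak value $1$ at $g_s^{\rm si}$.

*Lower bound.* If $\Gamma^*=v_0$, the point mass gains at least $v_0$. Suppose that $\Gamma^*>v_0$. Then $F(\Gamma^*,\theta^*)=0$, and $F(v,\theta^*)<0$ for $v_0\le v<\Gamma^*$. The number $w_s$ is the left derivative of $\varphi_s(\cdot,\theta^*)$ at $\Gamma^*$. Since $F(\cdot,\theta^*)$ is piecewise linear, it follows that $\sum_sw_s>0$.

For any $c\in\Delta(k)$, property (i) with $\theta=\theta^*$ gives

$$\lambda^{c(s)}\le\varphi_s(g_s^{c(s)},\theta^*)\le\varphi_s(\Gamma^*,\theta^*)+w_s\big(g_s^{c(s)}-\Gamma^*\big).$$

Sum over $s$. The left sides sum to $k^{\rm ef}+\theta^*k^{\rm si}=\sum_s\varphi_s(\Gamma^*,\theta^*)$. Hence $\sum_sw_s(g_s^{c(s)}-\Gamma^*)\ge0$, which says that $z(p^*,c)\ge\Gamma^*$.

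*Upper bound.* Monotonicity in $v$ gives $F(\Gamma^*,\theta)\ge0$ for all $\theta\in\Theta$. By (iii), $F(\Gamma^*,\cdot)$ is affine between consecutive points of $\Theta$ and nonincreasing on $[0,\min\Theta]$. It is therefore nonnegative on $[0,1]$.

Let $X$ be the set of families $(x_s)_{s\le n}$ of distributions on effects, each with mean gain at most $\Gamma^*$. This set is compact and convex, and it is nonempty because $\Gamma^*\ge v_0$. The function

$$f(x,\theta)=\sum_s(x_s^{\rm ef}+\theta x_s^{\rm si})-k^{\rm ef}-\theta k^{\rm si}$$

is affine in each argument. By (ii), $\max_{x\in X}f(x,\theta)\ge0$ for every $\theta\in[0,1]$. The minimax theorem then gives one $x\in X$ with $f(x,0)\ge0$ and $f(x,1)\ge0$, that is,

$$\sum_sx_s^{\rm ef}\ge k^{\rm ef},\qquad\sum_s(x_s^{\rm ef}+x_s^{\rm si})\ge k^{\rm ef}+k^{\rm si}.$$

Within rows, move mass from effective to similar until the effective total is $k^{\rm ef}$. The similar total is now at least $k^{\rm si}$, so move mass from similar to incorrect until it equals $k^{\rm si}$. Neither step raises any mean gain. The result is a fractional combination in $X$, and (2) gives $V_b(k)\le b\Gamma^*$ for every $b$. Together with the lower bound, this proves the claims about $p^*$ and $bp^*$.

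*Running time.* Sort $\Theta$, and sort the list consisting of $v_0$ and all gains above $v_0$. For a fixed $v$, property (iii) and prefix sums of $\tau_s(v)$ and $r_s\tau_s(v)$ give $F(v,\theta)$ for all $\theta\in\Theta$ in $O(n)$ operations.

Binary search finds the first list entry $v^+$ at which all these values are nonnegative. If $v^+=v_0$, then $\Gamma^*=v_0$. Otherwise, let $v^-$ be the preceding entry. Each $F(\cdot,\theta)$ is affine on $[v^-,v^+]$, so interpolation gives $\Gamma(\theta)$ whenever $F(v^-,\theta)<0$. The remaining prices have $\Gamma(\theta)\le v^-$ and are not maximizers. ∎

### Proof of Lemma 1

Fix $p\in P_b$. Then $b-z(p,c)=\sum_sp_s(1-g_s^{c(s)})$. Its maximum over $\Delta(k)$ equals

$$\max\Big\{\sum_{s,t}x_s^t\,p_s(1-g_s^t):\ x\ge0,\ \sum_tx_s^t\le1,\ \sum_sx_s^t\le k^t\Big\}.$$

This holds because the polytope is integral, the weights are nonnegative, and every partial assignment in it extends to a member of $\Delta(k)$.

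The dual program minimizes $\sum_su_s+\sum_tk^ty_t$ over $u,y\ge0$ with $u_s+y_t\ge p_s(1-g_s^t)$. Any price above $1$ can be lowered to $1$, and for given $y$ the best $u_s$ is $u_s(p_s,y)$. Minimizing over $p$ proves both claims. ∎

### Proof of Theorem 2

If $B_i=0$, then $p_i$ is all zeros. If $B_i=n_i$, then $p_i$ is all ones. So $0\le B_i\le n_i$ throughout, and exactly $b$ instances are queried. Every coordinate of $y_i$ is positive, because $D(\cdot,y_{i-1})$ has slope $-\infty$ at a zero coordinate while the other terms are Lipschitz. The policy is therefore well defined.

Fix $c\in\Delta(k)$ and a minimizer $(\bar p,\bar y)$ of (3). Put $\beta=b/n$, and let $\mathbb E_i$ denote expectation given the rounds before $i$. Define the convex function

$$U_i(y)=\min\Big\{\frac1{n_i}\sum_{s\in R_i}u_s(p_s,y):\ p\in[0,1]^{R_i},\ \sum_sp_s=B_i\Big\}.$$

The vector $p_i$ attains $U_i(y_i)$.

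*Step 1: the clipped weight covers the loss.* Let $\ell_i=1-g_s^{c(s)}$ if round $i$ queries $s$, and let $\ell_i=0$ if it makes no query. Then $b-Z(\sigma^*,c)=\mathbb E\sum_i\ell_i$.

The quantity $q(1-g_s^t)$ is at most $u_s(q,y)+y_t$, and it is also at most $q$. Since $u_s\ge0$,

$$q(1-g_s^t)\le u_s(q,y)+\min(q,y_t).$$

The definition of $\kappa_i$ gives

$$\mathbb E_i\langle\kappa_i,y_i\rangle=\frac1{n_i}\sum_{s\in R_i}\frac{p_{i,s}\,y_{i,c(s)}}{\max(p_{i,s},y_{i,c(s)})}=\frac1{n_i}\sum_{s\in R_i}\min(p_{i,s},y_{i,c(s)}).$$

Therefore

$$\mathbb E_i\ell_i\le U_i(y_i)+\mathbb E_i\langle\kappa_i,y_i\rangle.\tag{4}$$

*Step 2: mirror descent.* For the analysis only, define $y_{n+1}$ by one more price update with $U_{n+1}=0$. Write $\psi_i=U_i+\langle\kappa_{i-1},\cdot\rangle$, so that $y_i$ minimizes $\psi_i+D(\cdot,y_{i-1})$ over $[0,1]^m$. First-order optimality gives

$$\psi_i(y_i)-\psi_i(\bar y)\le\langle\nabla_1D(y_i,y_{i-1}),\bar y-y_i\rangle=D(\bar y,y_{i-1})-D(\bar y,y_i)-D(y_i,y_{i-1}).\tag{5}$$

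We also claim that

$$\langle\kappa_i,y_i-y_{i+1}\rangle-D(y_{i+1},y_i)\le S_i:=\eta\sum_t\kappa_{i,t}^2\,y_{i,t}^{2-\alpha}.\tag{6}$$

Consider one coordinate, with $a=y_{i,t}$ and $\delta=a-y_{i+1,t}$. If $\delta\le0$, it contributes at most $0$ to the left side. If $\delta>0$, note that the second derivative of $\xi\mapsto-\xi^\alpha/\alpha$ is $(1-\alpha)\xi^{\alpha-2}\ge a^{\alpha-2}/2$ on $(0,a]$. The contribution is then at most

$$\kappa_{i,t}\delta-\frac{a^{\alpha-2}\delta^2}{4\eta}\le\eta\kappa_{i,t}^2a^{2-\alpha},$$

which proves (6).

Sum (5) over $i\le n+1$ and (6) over $i\le n$. Using $\kappa_0=0$, $D\ge0$ and $D(\bar y,y_0)\le m/(\alpha\eta)$, we obtain

$$\sum_{i=1}^n\big[U_i(y_i)+\langle\kappa_i,y_i\rangle\big]\le\sum_{i=1}^n\big[U_i(\bar y)+\langle\kappa_i,\bar y\rangle\big]+\frac{m\Lambda}\eta+\sum_{i=1}^nS_i.\tag{7}$$

*Step 3: sampling without replacement.* The set $R_i$ is a uniform $n_i$-subset of $[n]$. Also, given the past, round $i$ makes a query with probability exactly $B_i/n_i$. The query indicators therefore have the law of draws without replacement from $b$ ones and $n-b$ zeros, and $B_i$ is the sum of the last $n_i$ draws.

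So both $B_i/n_i$ and $\frac1{n_i}\sum_{s\in R_i}\bar p_s$ are means of $n_i$ draws without replacement from a population in $[0,1]$ with mean $\beta$. Each has expectation $\beta$ and variance at most $\beta/n_i$. Their absolute difference $\varepsilon_i$ thus satisfies

$$\sum_i\mathbb E\varepsilon_i\le\sum_i2\sqrt{\beta/n_i}\le4\sqrt b.$$

*Step 4: the comparator.* The restriction of $\bar p$ to $R_i$ can be made to sum to $B_i$, staying in $[0,1]^{R_i}$, by changes of total size $n_i\varepsilon_i$. Since $u_s$ is $1$-Lipschitz in its first argument,

$$U_i(\bar y)\le\frac1{n_i}\sum_{s\in R_i}u_s(\bar p_s,\bar y)+\varepsilon_i.$$

Because $\bar y\ge0$, clipping gives $\mathbb E_i\langle\kappa_i,\bar y\rangle\le\frac1{n_i}\sum_{s\in R_i}\bar y_{c(s)}$. Now average over $R_i$ and use $\sum_s\bar y_{c(s)}=\sum_tk^t\bar y_t$. By Lemma 1 and Step 3,

$$\mathbb E\sum_i\big[U_i(\bar y)+\langle\kappa_i,\bar y\rangle\big]\le b-V_b(k)+4\sqrt b.\tag{8}$$

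*Step 5: the variance term.* For $q\ge0$ and $a>0$ we have $qa^{2-\alpha}/\max(q,a)^2\le q^{1-\alpha}$. By concavity,

$$\mathbb E_iS_i\le\frac\eta{n_i}\sum_{s\in R_i}p_{i,s}^{1-\alpha}\le\eta\,(B_i/n_i)^{1-\alpha}.$$

Applying concavity again, with $\mathbb E[B_i/n_i]=\beta$, gives

$$\mathbb E\sum_iS_i\le\eta n\beta^{1-\alpha}=\eta b\,(n/b)^\alpha\le e\eta b.\tag{9}$$

Combining (4), (7), (8) and (9), we get

$$V_b(k)-Z(\sigma^*,c)\le\frac{m\Lambda}\eta+e\eta b+4\sqrt b=2\sqrt{emb\Lambda}+4\sqrt b\le6\sqrt{mb\Lambda}.$$

The last inequality uses $m\Lambda\ge4$. ∎

### Proof of Theorem 3

We use the theorem of Egorychev (1981) and Falikman (1981): every $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$.

Let $Q$ be the product law in Definition 3, and let $\mathcal E$ be the event that the counts equal $k$. Products below run over the $m'\le m$ effects with $k^t>0$. Form a matrix with $k^t$ copies of the column $(\hat x_s^t/k^t)_{s\le n}$ for each such effect. This matrix is doubly stochastic. Each member of $\Delta(k)$ corresponds to $\prod_t(k^t)!$ permutations, so the permanent is

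$$Q(\mathcal E)\prod_t\frac{(k^t)!}{(k^t)^{k^t}}\ \ge\ \frac{n!}{n^n}\ \ge\ e^{-n}.$$

Since $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$, we get $Q(\mathcal E)\ge\prod_t(e\sqrt{k^t})^{-1}>0$. Concavity of the logarithm then gives

$$\ln\frac1{Q(\mathcal E)}\le\frac{m'}2\ln\frac{e^2n}{m'}\le L:=\frac m2\ln\frac{e^2n}m,$$

where the second inequality holds because $j\ln(e^2n/j)$ increases on $[1,n]$.

Let $\mu_s=\sum_t\hat x_s^tg_s^t$. By (2), any $b$ distinct instances have total $\mu$-value at most $V_b(k)$. Extend $\sigma$ arbitrarily to histories that are inconsistent with $k$, and run it under $Q$. If it queries $s_1,\dots,s_b$, its gain is at most $V_b(k)+M$, where

$$M=\sum_{j=1}^b\big(g_{s_j}^{c(s_j)}-\mu_{s_j}\big).$$

Given the past and $s_j$, the $j$-th summand has mean zero and lies in an interval of length $1$. Hoeffding's lemma gives $\mathbb E_Qe^{\gamma M}\le e^{\gamma^2b/8}$ for every $\gamma>0$. By Jensen's inequality,

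$$\exp\big(\gamma\,\mathbb E_Q[M\mid\mathcal E]\big)\le\mathbb E_Q[e^{\gamma M}\mid\mathcal E]\le e^{L+\gamma^2b/8}.$$

Taking $\gamma=\sqrt{8L/b}$ gives

$$\mathbb E_Q[M\mid\mathcal E]\le\sqrt{bL/2}=\tfrac12\sqrt{mb\ln(e^2n/m)}.$$

The event $\mathcal E$ depends only on the combination, so the conditioned run is exactly a run of $\sigma$ against $\hat c$. ∎

### Proof of Theorem 5

Let $d=m-1$ and $h=\lfloor b/(2d)\rfloor\ge b/(4d)$. Form $d$ disjoint groups of $2h$ instances each. An instance of group $j$ gains $0$ under effect $j$ and $1$ under every other effect. The remaining instances are *neutral* and gain $\frac12$ under every effect. The groups hold at most $b$ instances in total, and at least $b$ instances are neutral.

*(a)* Give each instance of group $j$ effect $j$ or effect $m$ by an independent fair coin. Give the neutral instances effect $m$. Every query then has conditional mean gain $\frac12$, so $\mathbb E_cZ(\sigma,c)=b/2$.

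A one-shot policy that knows $k$ can take each group with $k^j<h$ and fill its budget with neutral instances. Hence

$$V_b(k)\ge\frac b2+\sum_{j\le d}(h-k^j)_+.$$

Here $h-k^j$ has the law of $T/2$, where $T$ is a sum of $2h$ independent fair signs. Since $\mathbb ET^2=2h$ and $\mathbb ET^4\le3(2h)^2$, Hölder's inequality gives

$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\sqrt{2h/3}.$$

By symmetry, $\mathbb E(T/2)_+=\mathbb E|T|/4$. So

$$\mathbb E_c\big[V_b(k)-Z(\sigma,c)\big]\ge\frac d4\sqrt{\frac{2h}3}\ge\frac{\sqrt{db}}{4\sqrt6}\ge\frac{\sqrt{db}}{10},$$

and some combination attains this bound.

*(b)* Let $k^j=h$ for $j\le d$ and $k^m=n-dh$. Split each instance of group $j$ equally between effects $j$ and $m$, and give the neutral instances effect $m$. In this fractional combination all mean gains equal $\frac12$, so $V_b(k)\le b/2$.

Consider the following sequential policy. In group $j$, it queries a uniformly random half. If the number $Y$ of zero gains seen there exceeds $h/2$, it also queries the other half. It spends the rest of its budget on neutral instances.

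Fix $c\in\Delta(k)$, and suppose that group $j$ contains $\nu\le h$ instances of effect $j$. The gain from this group, in excess of $\frac12$ per query, is

$$\big(\tfrac h2-Y\big)+\mathbf 1\{Y>\tfrac h2\}\big(\tfrac h2-\nu+Y\big)\ \ge\ \big(\tfrac h2-Y\big)+\big(Y-\tfrac h2\big)_+.$$

Mark these $\nu$ instances and $h-\nu$ others in the group. Let $Y'\ge Y$ count the marked instances in the first half. Then $\mathbb E(\frac h2-Y)=\mathbb E(Y'-Y)$, so the expected excess is at least $\mathbb E(Y'-\frac h2)_+$.

We have $\Pr(Y'=i)=\binom hi^2/\binom{2h}h$, and

$$(2i-h)\binom hi^2=h\left[\binom{h-1}{i-1}^2-\binom{h-1}i^2\right].$$

The sum over $i>h/2$ telescopes. With the standard bounds $\binom{h-1}{\lfloor h/2\rfloor}\ge2^{h-1}/\sqrt{2h}$ and $\binom{2h}h\le4^h/\sqrt{\pi h}$, we obtain

$$\mathbb E\big(Y'-\tfrac h2\big)_+=\frac h2\binom{h-1}{\lfloor h/2\rfloor}^2\Big/\binom{2h}h\ \ge\ \frac{\sqrt{\pi h}}{16}.$$

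Summing over the $d$ groups gives

$$A_b(k)\ge\frac b2+\frac{\sqrt{\pi db}}{32}\ge V_b(k)+\frac{\sqrt{db}}{19}.\qquad∎$$
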